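# Recursive Conditioning with Corrections

Claude

*Autonomous unpublished manuscript*

*Any-space inference with an exponent governed by the number of bits in the answer*

## Abstract

We give a deterministic any-space algorithm that computes the probability of evidence in a Bayesian network to within $2^{-t}$. For $n$ variables with bounded domains and a given elimination order of width $w$, it stores $O(n+\log t)$ numbers and takes time $(nt)^{O(1)}\exp(O(w\log(2+t/w)))$. Darwiche's recursive conditioning takes time $O(n\exp(w\log n))$ in linear space, so the precision of the answer replaces the size of the network in the exponent. Evidence $\mathbf e$ of positive probability can be evaluated to $b$ significant bits with $t=O(b+\log(1/\Pr(\mathbf e)))$, and evaluated exactly with $t=O(k)$ when its denominator is known to have at most $k$ bits. Additional memory lowers the exponent further. For exact inference in the worst case, $t$ is of order at least $n$ and we do not remove the factor $\log n$. There we obtain a smaller gain, for networks with bounded domains and families, from a recent subexponential counting algorithm.

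## 1 Introduction

Conditioning is the usual way to reason with a Bayesian network when tables of size exponential in the treewidth do not fit in memory. Cutset conditioning [17] needs little space, but can take exponential time even at constant treewidth. Darwiche's *recursive conditioning* [7] avoids this. Given an elimination order of width $w$ for a network of $n$ variables, it runs in $O(n\exp(w\log n))$ time and $O(n)$ space. By caching results it can reduce the time to $O(n\exp(w))$, at the price of that much space.

The factor $\log n$ has survived later work on backtracking [4], AND/OR search [9] and time–space tradeoffs [2]. It becomes $\log(n/w)$ if subnetworks with $w$ variables are solved by enumeration, and Allender et al. [2] conjecture that, for satisfiability, it cannot be removed in polynomial space. The other general linear-space method is forward sampling [13], which reaches error $2^{-t}$ in time exponential in $t$. The best exponent we know of for computing $t$ bits in polynomial space is therefore of order $\min\{t,\;w\log(n/w)\}$, apart from the very wide networks discussed in Section 6.3.

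We introduce *corrected recursive conditioning*, which is deterministic and has an exponent of order $w\log(2+t/w)$. Suppose that each variable has at most $d$ values. The algorithm computes $\Pr(\mathbf e)$ to within $2^{-t}$ with the following resources, where each stored number has $O(t+w\log d+\log n)$ bits.

- With $O(n+\log t)$ numbers, it takes time $(nt)^{O(1)}\,d^{\,O(w\log(2+t/w))}$.
- With $O(n+d^s\log t)$ numbers, for any integer $0\le s\le w+1$, it takes time $(5n\,d^{\,w+1-s})^{J}\,(nt\,d^w)^{O(1)}$, where $J\le\lceil\log_2(1+t/w)\rceil$.

For bounded $d$, the first exponent is $O(w\log n)$ for every polynomial $t$, and it is $o(w\log n)$ whenever $t\le w\,n^{o(1)}$. For example, if $w=\sqrt n$ and $t=w\log n$, then conditioning and sampling both have exponents of order $w\log n$, while ours is $O(w\log\log n)$.

The idea is to change what a level of recursion accomplishes. In recursive conditioning, one case analysis on a cluster of variables halves the size of the network. In our algorithm, one case analysis on a cluster halves the number of bits that are needed. The recursion stops at $O(w\log d+\log n)$ bits, which can be obtained by derandomized sampling however large the network is. Both steps build on techniques from small-space derandomization, credited in Section 6.1.

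The bound is useful in three situations.

- *Floating point answers.* To get $b$ significant bits of $\Pr(\mathbf e)>0$, it suffices to take $t=O(b+\log(1/\Pr(\mathbf e)))$. The value of $\Pr(\mathbf e)$ need not be known in advance.
- *Evidence generated by the network.* If $m$ variables are observed, then with high probability $\log(1/\Pr(\mathbf e))=O(m\log d)$. The number of observed variables then replaces the number of all variables in the exponent.
- *Short exact answers.* If the denominator of $\Pr(\mathbf e)$ is known to have at most $k$ bits, then $t=2k+2$ gives the exact value.

When $t$ is of order $n$, as in exact inference with no information about the answer, these bounds do not improve the order of the known exponent. Section 6.3 gives a smaller gain for that case. Our polynomial factors are also large, and we make no claim of practical speed.

Section 2 shows that every intermediate result of recursive conditioning can be found by simulation. Section 3 turns this into a deterministic first estimate, and Section 4 shows how to square the error of an estimate. Section 5 presents the algorithm and its complexity. Section 6 relates it to earlier work, and Section 7 concludes. All proofs are in Appendix A.

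## 2 The Computational Power of Normalization

We first recall the structure that drives recursive conditioning, in the form given by Lemma 2 of [7].

**Definition 1.** A *dtree* is a full binary tree whose leaves are the conditional probability tables (CPTs) of the network.

- The *context* of a node $T$ consists of the variables that appear both in a CPT of the subtree at $T$ and in a CPT outside it.
- The *cutset* of an internal node consists of the variables that appear in the subtrees of both children, $T^l$ and $T^r$, and nowhere else.
- The *cluster* of an internal node is the union of its context and cutset. The cluster of a leaf is the set of variables of its CPT.

The *width* of the dtree is the size of its largest cluster minus one.

The context of a child is contained in the cluster of its parent, and no variable belongs to two cutsets. An elimination order of width $w$ yields a dtree of width at most $w$ [7, Theorem 8]. We fix such a dtree, which need not be balanced. We assume $n,d,t\ge2$ and $w\ge1$, and we write

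$$N=d^{\,w+1}.$$

Every cluster has at most $N$ instantiations.

The network, evidence and dtree are read-only input. We assume that the first $q$ bits of a CPT entry can be read in time polynomial in $q$. Except in Section 6.3, time counts bit operations, and working memory is counted in *cells* of $O(t+\log(nN))$ bits. A cutset, a context or a topological order can be computed when needed in polynomial time and $O(n)$ cells.

Call a CPT *subnormalized* if its entries are nonnegative and $\sum_x\theta(x\mid\mathbf u)\le1$ for every parent instantiation $\mathbf u$. The *mass* of a network is the sum, over all instantiations, of the product of its CPTs. We set $\theta(x\mid\mathbf u)$ to zero when $x$ contradicts the evidence, which makes the mass equal to $\Pr(\mathbf e)$. We also round every entry down to a multiple of $2^{-q}$, where $q=t+1+\lceil\log_2(nd)\rceil$. Both changes are made as entries are read. Rounding moves the mass by at most $2^{-t-1}$ (Lemma 1 in Appendix A). It remains to estimate the mass of this subnormalized network.

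A *table for* $T$ is a real function on the instantiations of $\mathsf{context}(T)$. A table that is applied to additional variables ignores them. We write $\|g\|_1$ and $\|g\|_\infty$ for the sum and the maximum of the absolute values of its entries. Tables $f,g$ for the children of $T$ combine into a table for $T$:

$$(f\star g)(\mathbf y)=\sum_{\mathbf c}f(\mathbf y\mathbf c)\,g(\mathbf y\mathbf c),\tag{1}$$

where $\mathbf c$ ranges over the instantiations of $\mathsf{cutset}(T)$. The table of the leaf for variable $X$ is its CPT, with $X$ summed out if it is not in the context. Applying (1) from the leaves upward gives the mass at the root. This is the recurrence that recursive conditioning evaluates.

We need to ask what the recurrence would return if some of its intermediate tables were replaced.

**Definition 2.** A *patch* is a pair $(U,g)$, where $g$ is a nonnegative table for node $U$ with $\|g\|_1\le1$. For a list $\Pi$ of patches at distinct nodes, define $\mathsf{val}_\Pi(T)$ to be

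- $g$, if $(T,g)\in\Pi$;
- the leaf table, if $T$ is an unpatched leaf;
- $\mathsf{val}_\Pi(T^l)\star\mathsf{val}_\Pi(T^r)$, otherwise.

The nodes visited when this definition is unfolded from $T$ form the *truncated tree* of $(T,\Pi)$. Its leaves are called *terminals* and its other nodes are called *active*.

A subnormalized CPT or a patch is *deterministic* if all its entries are 0 or 1. A deterministic CPT selects at most one value for each parent instantiation. A deterministic patch selects at most one instantiation of its context.

**Theorem 1.** *For every subnormalized network, patch list $\Pi$ and node $T$, all entries of $\mathsf{val}_\Pi(T)$ lie in $[0,1]$. If all terminals are deterministic, then every entry is 0 or 1. In that case any one entry can be computed from the selections made by the terminals, in polynomial time and $O(n)$ cells.*

This theorem is where we use the directed structure of the network. The computation follows a topological order, which need not have any relation to the dtree.

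## 3 A First Estimate by Deterministic Sampling

Theorem 1 suggests estimating an entry by drawing deterministic terminals at random. Our corrections will require the same question to receive the same answer every time it is asked. We therefore use a deterministic sample, built with the hashing method of Nisan [15, 16].

Fix a prime $p$. A *seed* $r\in\{0,\dots,p-1\}$ makes a terminal deterministic as follows. Let $c_0=0,c_1,c_2,\dots$ be the partial sums of a row of its CPT, or of its patch. The seed selects entry $i$ if $\lfloor pc_{i-1}\rfloor\le r<\lfloor pc_i\rfloor$, and selects nothing if there is no such $i$. Each entry differs by less than $1/p$ from the fraction of seeds that select it.

Each active node $U$ holds a pair $(a_U,b_U)$ of residues modulo $p$. On receiving seed $r$, it passes $r$ to its left child and $a_Ur+b_U \bmod p$ to its right child. A seed at $U$ thus makes all terminals below $U$ deterministic. Let $I_U^r$ be the resulting 0/1 table for $U$, and let $E_U$ be the average of $I_U^r$ over the $p$ seeds. These tables are never stored, since their entries can be recomputed by Theorem 1.

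We call the pair $(a_U,b_U)$ *good* if, for every instantiation $\mathbf z$ of $\mathsf{cluster}(U)$,

$$\Bigl|\frac1p\sum_r I_{U^l}^{\,r}(\mathbf z)\,I_{U^r}^{\,a_Ur+b_U}(\mathbf z)-E_{U^l}(\mathbf z)\,E_{U^r}(\mathbf z)\Bigr|\le\eta.\tag{2}$$

```
SAMPLE(T, y, Π, δ)
01. η ← δ/(4nN);  p ← least prime ≥ N/η²
02. for each active node U of (T, Π), children before parents, do
03.     (a_U, b_U) ← the first good pair
04. return E_T(y), rounded to the nearest multiple of δ
```

**Theorem 2.** *Let $\delta<1$ be a power of two.* SAMPLE *returns a number in $[0,1]$ within $\delta$ of $\mathsf{val}_\Pi(T)(\mathbf y)$. Its time is polynomial in $nN/\delta$ and in the bit length of the table entries. Besides the patches, it stores $O(n)$ integers of $O(\log(nN/\delta))$ bits and a constant number of partial sums.*

The factor $\log n$ is already absent from the exponent, but the time is exponential in the number of bits delivered. We address this next.

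## 4 Correcting Previous Estimates

Fix $(T,\Pi)$ with $T$ active, and write $V_U=\mathsf{val}_\Pi(U)$. Suppose that we have an estimate $F_U$ of $V_U$ at each node of the truncated tree. Although we cannot see the errors, we can see how far the estimates are from satisfying the recurrence. The *residual* at an active node is

$$R_U=F_{U^l}\star F_{U^r}-F_U.$$

For a node $U$ of the truncated tree and any real table $g$ for $U$, let $L_U(g)$ be the table obtained at $T$ by putting $g$ in place of $V_U$ and recomputing the ancestors of $U$. The map $L_U$ is linear. Applying Theorem 1 to patches with a single entry 1 gives

$$\|L_U(g)\|_\infty\le\|g\|_1.\tag{3}$$

**Theorem 3.** *Suppose that each $F_U$ has entries in $[0,1]$, that $\|F_U-V_U\|_\infty\le\delta$, and that $F_U=V_U$ at the terminals. Then $\|R_U\|_1\le3N\delta$ at every active node, and*

$$\Bigl\|F_T+\sum_{U\text{ active}}L_U(R_U)-V_T\Bigr\|_\infty\le nN\delta^2.\tag{4}$$

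The sum in (4) is a Newton step for the recurrence (1). It may appear to be as hard as the original problem, since it involves the exact maps $L_U$. However, $R_U$ is of order $\delta$. We can scale its positive and negative parts up into patches, evaluate the patched dtrees to within $\delta$, and scale the results back down. The error that this introduces is again of order $\delta^2$. Thus every quantity needed to reach error of order $\delta^2$ is the answer to a question of the original kind with error $\delta$.

## 5 Any-Space Inference

The algorithm handles a table one block at a time, and the available memory determines the size of a block.

Color the cutset variables with $w+1$ colors, working down from the root. At each internal node, give the variables of the cutset distinct colors that do not occur in the context. By induction, the variables in the cluster of an internal node have distinct colors.

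Choose $0\le s\le w+1$. Call a variable *cached* if it has one of the first $s$ colors, and *conditioned* if it has one of the others. A *block* of a table is obtained by fixing the conditioned variables of its context. A block has at most $d^s$ entries. The conditioned variables in an internal cluster have at most $d^{\,w+1-s}$ instantiations.

Let $K$ be the least power of two that is at least $64nN^2$, and let $M$ be the least power of two that is at least $3N$. Set

$$\delta_j=K^{-1-2^j},\qquad J=\max\bigl\{0,\ \lceil\log_2(t/\log_2K)\rceil\bigr\}.$$

Then $\delta_j=K\delta_{j-1}^2$ and $\delta_J\le2^{-t-1}$. Since $\log_2K\ge w$, we also have $J\le\lceil\log_2(1+t/w)\rceil$.

Algorithm CRC estimates block $\mathbf y$ of $\mathsf{val}_\Pi(T)$ to within $\delta_j$.

```
CRC(j, T, y, Π)
01. if T is patched or a leaf, return block y of val_Π(T)
02. if j = 0, return block y, each entry found by SAMPLE with error δ_0
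03. σ ← M·δ_(j−1);  A ← CRC(j−1, T, y, Π)
04. for each active node U of (T, Π) and each instantiation u
          of the conditioned variables in context(U) do
05.     R ← −CRC(j−1, U, u, Π)
06.     for each instantiation c of the conditioned variables in cutset(U) do
07.         R ← R + CRC(j−1, U^l, uc, Π) ⋆ CRC(j−1, U^r, uc, Π)
08.     g⁺ ← max(R,0)/σ;  g⁻ ← max(−R,0)/σ,
              each rounded down to multiples of δ_(j−1)
09.     A ← A + σ·[ CRC(j−1, T, y, Π+(U,g⁺)) − CRC(j−1, T, y, Π+(U,g⁻)) ]
10. round A to the nearest multiples of δ_j, clip it to [0,1], and return it
```

On line 07, $\mathbf{uc}$ is restricted to the context of the child, and $\star$ sums over the cached variables of the cutset only. On line 09, the patches are zero outside block $\mathbf u$, so only that block is stored.

**Theorem 4 (Any space).** *For every integer $0\le s\le w+1$, the call* CRC$(J,\text{root},\emptyset,\emptyset)$ *returns a number within $2^{-t}$ of $\Pr(\mathbf e)$. It uses $O(n+(J+1)d^s)$ cells and takes time*

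$$(5n\,d^{\,w+1-s})^{J}\,(ntN)^{O(1)}.$$

Each doubling of the precision costs one factor $d^{\,w+1-s}$, with no further constant in the exponent. To see the effect, consider binary networks with $t$ polynomial in $n$, $w/\log n\to\infty$ and $t/w\to\infty$. For fixed $0\le\varepsilon<1$, Theorem 4 gives

$$O(n+2^{\varepsilon w}\log n)\ \text{ cells}\qquad\text{and}\qquad 2^{(1-\varepsilon+o(1))\,w\log_2(t/w)}\ \text{ time}.$$

The factor $n^J$ in Theorem 4 dominates only when $N$ is small compared with $n$. When $N$ is sufficiently small, whole tables fit in linear space. Combining the two cases gives our counterpart of the linear-space theorem of [7].

**Theorem 5 (Linear space).** *Given an elimination order of width $w$, one can compute $\Pr(\mathbf e)$ to within $2^{-t}$ deterministically, using $O(n+\log t)$ cells and time*

$$(nt)^{O(1)}\,d^{\,O(w\log(2+t/w))}.$$

The space is $O(n)$ cells for every $t\le2^n$. The next theorem converts absolute precision into other guarantees.

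**Theorem 6.** *The following can be computed within the bounds of Theorem 5.*

*(a) If $\Pr(\mathbf e)=2^{-h}>0$ and $b\ge1$: the value $\Pr(\mathbf e)$ with relative error $2^{-b}$, and any posterior $\Pr(\mathbf x\mid\mathbf e)$ with absolute error $2^{-b}$. Here $t=O(h+b)$, and $h$ need not be given.*

*(b) If we are given $k$ such that $\Pr(\mathbf e)$ is a fraction with denominator at most $2^k$: its exact value. Here $t=2k+2$.*

Suppose that $\mathbf e$ is drawn from the network's own distribution on $m$ observed variables. The instantiations with probability below $2^{-k}d^{-m}$ have total probability below $2^{-k}$. Hence part (a) applies with $h\le m\log_2d+k$, except with probability $2^{-k}$. If impossible evidence may occur, one can interleave the procedure of part (a) with ordinary recursive conditioning and stop when either finishes.

## 6 Relation to Derandomization and Conditioning

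### 6.1 Random Walks in Small Space

The closest earlier work concerns products of stochastic matrices. Nisan [16] approximates them in polynomial time and polylogarithmic space by fixing the hash functions of his generator [15] one at a time. SAMPLE adapts this procedure. Impagliazzo, Nisan and Wigderson [14] showed that generators of this kind extend to networks with small separators.

Ahmadinejad et al. [1] raise the precision of such an approximation by preconditioned Richardson iteration, a method also used in [6, 18]. For a Markov chain with $d^{O(w)}$ states, a bound of the form of Theorem 5 follows by combining these results.

A network of small treewidth differs from a Markov chain in two ways.

- Its edges may cross a cut in both directions, so its tables are not stochastic matrices. For example, take the chain $X_1\to\dots\to X_m\to Y_m\to\dots\to Y_1$ with additional edges $X_i\to Y_i$. Its treewidth is constant, but forward simulation must remember every $X_i$ at the midpoint.
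- A dtree branches, so its recurrence is not linear. Replacing the tree by a path can multiply the width by $\log n$, which is the factor we want to remove.

Theorem 1 handles the first difference and Theorem 3 the second. Newton's method is a standard tool for polynomial recurrences [11], and the maps $L_U$ are the derivatives used in differential inference [8]. What we add is a class of questions, given by patched dtrees, that is closed under the Newton step and can be answered by sampling. This allows the step to be applied recursively without storing its tables.

### 6.2 Time–Space Tradeoffs

Processing a table in blocks follows the idea of Barnes et al. [5] for reachability, which has an analogue for treewidth in Allender et al. [2]. For every fixed fraction $\varepsilon<1$ of cached variables, the time exponent in [2] is of order $w\log n$. Deeds et al. [10] study refined caching plans for exact sum-product queries. Theorem 4 differs from these in that the depth of its recursion is set by the precision.

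There is an obstacle to improving the dependence on $t$. Given a 3-CNF formula with $v$ variables, make each variable a uniform root, and make each clause a deterministic node that is observed to be true. If the primal graph has treewidth $w\ge3$, so does the network, and $t=v+2$ bits decide satisfiability. A polynomial-space algorithm with exponent $o(w\log(2+t/w))$ would therefore solve such formulas with exponent $o(w\log n)$. This is the kind of speedup that [2] conjectures to be impossible. We offer it as evidence only, and prove no lower bound.

### 6.3 Exact Inference in the Worst Case

The recent refutations of the Exponential Time Hypothesis give subexponential algorithms for sparse sums of products. We use the following form, from a preprint of Gaspers [12, Theorem 27], which builds on preprints by Anthropic and OpenAI.

> Let the width of a factor be the binary logarithm of its number of instantiations. If the widths are at most $B$ and sum to $L$, then the sum of the product of the factors, over any commutative ring, can be computed with $2^{O(L/\sqrt{\log(2+L/B)})}$ operations in polynomial space.

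For bounded domains and families this alone gives time $\exp(O(w))$ when $n=O(w\sqrt{\log w})$. Using it as the boundary case of recursive conditioning extends the gain to all $n$. The combination is straightforward, and none of our other theorems depends on it.

**Theorem 7.** *Fix $d$ and $f$. Suppose that every family has at most $f$ variables and that an elimination order of width $w\ge2$ is given. Then $\Pr(\mathbf e)$ can be computed exactly, storing $O(n)+w^{O(1)}$ numbers, with $n^{O(1)}d^{\,(w+1)\ell+O(w)}$ arithmetic operations, where*

$$\ell=\max\Bigl\{0,\ \log_2\frac{n}{w\sqrt{\log_2w}}\Bigr\}.$$

Ending the same recursion by enumeration gives $\log_2(n/w)$ in place of $\ell$. For large $w$ and $n\ge w\sqrt{\log_2 w}$, the bound of Theorem 7 is smaller by a factor $(\log w)^{\Omega(w)}$.

## 7 Conclusion

The factor $\log n$ in linear-space inference can be replaced by $\log(2+t/w)$, where $t$ is the number of bits of absolute precision required. The resulting algorithm is deterministic and can use additional memory to lower its exponent. It gives floating point answers at a cost governed by how surprising the evidence is, and exact answers at a cost governed by a known bound on their length. It remains open whether the order of the exponent can be reduced for evidence of probability $2^{-\Theta(n)}$ when $w\le n^{1-\varepsilon}$.

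## A Proofs

**Lemma 1.** *A subnormalized network has mass at most 1. Rounding its entries down to multiples of $2^{-q}$ changes its mass by at most $nd\,2^{-q}$.*

### Proof of Lemma 1

The first claim follows by summing out the variables in reverse topological order. For the second, round one CPT at a time. The difference between a CPT and its rounded version is $d\,2^{-q}$ times a subnormalized CPT. The mass is linear in each CPT, so by the first claim each step changes it by at most $d\,2^{-q}$. □

### Proof of Theorem 1

Suppose first that all terminals are deterministic. Unfolding (1) writes $\mathsf{val}_\Pi(T)(\mathbf y)$ as a sum of products, with one CPT or patch for each terminal. The sum ranges over the instantiations of a set $\mathbf S$, which consists of

- the cutsets of the active nodes, and
- each variable that is summed out at an unpatched terminal.

These sets are disjoint from one another and from $\mathsf{context}(T)$. Every variable mentioned by a terminal lies in $\mathbf S\cup\mathsf{context}(T)$.

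We claim that each $X\in\mathbf S$ either has its own CPT at an unpatched terminal or belongs to the context of a patched terminal. This is immediate for variables of the second kind. So let $X\in\mathsf{cutset}(U)$ with $U$ active. All CPTs that mention $X$, including its own, lie below $U$. Its own CPT therefore lies in the subtree of some terminal $W$ below $U$. If $W$ is unpatched, it is that CPT. If $W$ is patched, then $X$ appears both inside and outside the subtree of $W$, because it appears below both children of $U$. Hence $X\in\mathsf{context}(W)$, which proves the claim.

Now consider a nonzero term of the sum. The variables of $\mathsf{context}(T)$ are fixed by $\mathbf y$. The variables in the context of a patched terminal are fixed by the selection of that patch. By the claim, each remaining variable has a deterministic CPT in the product, so its value is forced by the values of its parents. Induction along a topological order shows that at most one term is nonzero, and such a term equals 1.

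To compute the entry, assign the forced values in this order and then check every terminal. Return 0 if a selection is missing or a check fails, and return 1 otherwise. This takes polynomial time and $O(n)$ cells.

For the general case, every subnormalized CPT is a convex combination of deterministic CPTs: choose one value, or none, independently for each parent instantiation. Likewise, every patch is a convex combination of deterministic patches. The entry is linear in each terminal separately, so it is a convex combination of zeros and ones. □

### Proof of Theorem 2

*Good pairs exist.* Fix $U$, the pairs below it, and an instantiation $\mathbf z$ of its cluster. Choose $a_U,b_U$ uniformly and independently. The $p$ residues $a_Ur+b_U$ are then uniform and pairwise independent. The average over $r$ in (2) therefore has mean $E_{U^l}(\mathbf z)E_{U^r}(\mathbf z)$ and variance at most $1/(4p)$. By Chebyshev's inequality and a union bound over $\mathbf z$, the pair fails to be good with probability at most $N/(4p\eta^2)\le1/4$.

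*Local errors.* For an active node, summing (2) over $\mathbf z$ gives

$$\|E_U-E_{U^l}\star E_{U^r}\|_1\le N\eta.$$

A terminal $W$ has a CPT or patch with at most $N$ entries, so

$$\|E_W-\mathsf{val}_\Pi(W)\|_1\le N/p\le N\eta.$$

*Total error.* Visit the nodes of the truncated tree, children before parents. On visiting $U$, replace its current table by $E_U$ and recompute its ancestors by (1). This changes the table at $U$ by at most $N\eta$ in $\|\cdot\|_1$. Entry $\mathbf y$ at $T$ starts as $\mathsf{val}_\Pi(T)(\mathbf y)$ and ends as $E_T(\mathbf y)$.

At each step, that entry is a linear function of the table at $U$. Each coefficient is the value obtained by patching $U$ with a table that has a single entry 1. Outside the subtree of $U$, each maximal visited node $W$ holds $E_W$. This is an average of tables obtained by making the terminals below $W$ deterministic, and different nodes $W$ have disjoint sets of terminals. By multilinearity, each coefficient is an average of entries to which Theorem 1 applies. It therefore lies in $[0,1]$.

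Each of the fewer than $2n$ steps thus changes the entry by at most $N\eta$, for a total below $\delta/2$. The final rounding adds at most $\delta/2$ and stays in $[0,1]$.

*Resources.* By Bertrand's postulate, $p$ is polynomial in $nN/\delta$. At each active node we try at most $p^2$ pairs. Testing one pair takes $O(Np)$ evaluations of entries of tables $I^r$, and (2) is checked exactly with integer counts. Each evaluation passes seeds down the tree and applies Theorem 1. We store one pair and one seed per node, one value per variable, and a constant number of counters and partial sums. □

### Proof of Theorem 3

Let $\epsilon_U=F_U-V_U$. Fix an active node $U$, and abbreviate its children to $l$ and $r$. Since $V_U=V_l\star V_r$, we have

$$R_U=(F_l\star F_r-V_l\star V_r)-\epsilon_U.$$

All entries of the tables $F$ and $V$ lie in $[0,1]$. Hence each of the at most $N$ products in $F_l\star F_r$ is within $2\delta$ of the corresponding product in $V_l\star V_r$. Also $\|\epsilon_U\|_1\le N\delta$. This gives $\|R_U\|_1\le3N\delta$.

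By bilinearity,

$$R_U=\epsilon_l\star V_r+V_l\star\epsilon_r+\epsilon_l\star\epsilon_r-\epsilon_U.$$

The definition of $L$ gives $L_l(g)=L_U(g\star V_r)$ and $L_r(g)=L_U(V_l\star g)$. Therefore

$$L_U(R_U)=L_l(\epsilon_l)+L_r(\epsilon_r)-L_U(\epsilon_U)+L_U(\epsilon_l\star\epsilon_r).$$

Sum this over the active nodes. For each active node $W\ne T$, the term $L_W(\epsilon_W)$ appears once with each sign. For each terminal it is zero. Since $L_T$ is the identity, what remains is

$$\sum_UL_U(R_U)=-\epsilon_T+\sum_UL_U(\epsilon_{U^l}\star\epsilon_{U^r}).$$

Adding $F_T-V_T=\epsilon_T$ leaves only the last sum. It has fewer than $n$ terms. Since $\|\epsilon_{U^l}\star\epsilon_{U^r}\|_1\le N\delta^2$, inequality (3) bounds every entry of each term by $N\delta^2$. □

### Proof of Theorem 4

*Accuracy.* We show by induction on $j$ that, for every $T$, $\mathbf y$ and $\Pi$, the returned block has entries in $[0,1]$ and error at most $\delta_j$. Line 01 is exact, and line 02 is covered by Theorem 2. So let $j\ge1$, let $T$ be active, and put $\delta=\delta_{j-1}$.

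For each node $U$ of the truncated tree, let $F_U$ be the table whose blocks are the results of CRC$(j-1,U,\cdot,\Pi)$. The algorithm is deterministic, so all uses of a given block receive the same values. By the induction hypothesis and line 01, these tables satisfy the hypotheses of Theorem 3.

Line 03 obtains block $\mathbf y$ of $F_T$, and lines 05–07 compute block $\mathbf u$ of $R_U$ exactly. Since $\|R_U\|_1\le3N\delta\le\sigma$, the tables $g^+$ and $g^-$ are valid patches. Node $U$ is active, so it has no patch in $\Pi$. The induction hypothesis therefore applies to the two calls on line 09. They return block $\mathbf y$ of $L_U(g^+)$ and of $L_U(g^-)$, each with error at most $\delta$.

Fix $U$, and compare everything that line 09 adds for $U$ with block $\mathbf y$ of $L_U(R_U)$. There are two sources of error.

- There are at most $2N$ calls, each with error $\delta$ and each multiplied by $\sigma$. They contribute at most $2N\sigma\delta$.
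- Rounding on line 08 changes each of the at most $N$ entries of $R_U/\sigma$ by at most $\delta$. By (3), this contributes at most $N\sigma\delta$.

Since $\sigma<6N\delta$, their total is at most $18N^2\delta^2$. Summing over $U$ and using (4), the error of $A$ before line 10 is at most

$$nN\delta^2+18nN^2\delta^2\le K\delta^2/2=\delta_j/2.$$

Rounding adds at most $\delta_j/2$. Clipping cannot increase the error, because the true entries lie in $[0,1]$. This completes the induction.

At the root, the error relative to the mass of the rounded network is at most $\delta_J\le2^{-t-1}$. Lemma 1 adds at most $2^{-t-1}$.

*Length of numbers.* Entries of leaf tables are multiples of $2^{-q}$. Entries of patches, and entries returned on lines 02 and 10, are multiples of $\delta_J$. Every other quantity in CRC is a sum of $(nN)^{O(1)}$ terms, each a product of at most two such entries, possibly scaled by $\sigma$ or $1/\sigma$. The choice of $J$ gives $\log_2(1/\delta_J)\le2t+2\log_2K$. Hence every number fits in a cell. The same holds inside SAMPLE, since $\delta_0=K^{-2}$.

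*Space.* At most $J+1$ calls are open at once. Each holds a constant number of blocks, including the patches it has created, and a constant number of further cells. Patches are passed by reference. The coloring, the workspace of SAMPLE, and the scratch space for finding contexts and active nodes take $O(n)$ cells, shared by all calls. The total is $O(n+(J+1)d^s)$.

*Time.* Put $D=d^{\,w+1-s}$. For each of the at most $n-1$ active nodes, line 05 makes at most $D$ calls, line 07 at most $2D$, and line 09 at most $2D$. Together with line 03, one call makes at most $5nD$ recursive calls. There are therefore at most $2(5nD)^J$ calls in all. Apart from its recursive calls, each takes time $(ntN)^{O(1)}$, including any use of SAMPLE. □

### Proof of Theorem 5

*Case 1: $N\lceil\log_2n\rceil>n$.* Since $\lceil\log_2n\rceil\le2\sqrt n$, we have $n<4N^2$. Apply Theorem 4 with $s=0$. The space is $O(n+J)=O(n+\log t)$. The time is $t^{O(1)}N^{O(J+1)}$, and $J+1=O(\log(2+t/w))$.

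*Case 2: $N\lceil\log_2n\rceil\le n$.* Evaluate (1) with whole tables, always treating the child with more leaves first and discarding a table once it has been used (compare [3]). A finished table waits at an ancestor only while the smaller child of that ancestor is being treated. Hence $O(\log n)$ tables are stored at once, which is $O(n)$ cells. The time is $(nt)^{O(1)}$.

To keep the numbers short, round each internal table down to multiples of $\gamma=2^{-t-1}/K$. To bound the effect, introduce these roundings one at a time, children before parents. Each changes one table by at most $N\gamma$ in $\|\cdot\|_1$. All tables are nonnegative and no larger than their exact values, so the coefficients with which this change reaches the root are no larger than the exact coefficients. Those are at most 1 by (3). The total error is at most $nN\gamma\le2^{-t-1}$, and Lemma 1 adds at most $2^{-t-1}$. □

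### Proof of Theorem 6

(a) Apply Theorem 5 with $t=2,4,8,\dots$, and stop as soon as the estimate is at least $(2^b+1)2^{-t}$. At that point $\Pr(\mathbf e)\ge2^{b-t}$, so the error $2^{-t}$ is at most $2^{-b}\Pr(\mathbf e)$.

If $t\ge h+b+1$, the estimate is at least $(2^{b+1}-1)2^{-t}\ge(2^b+1)2^{-t}$, so the test succeeds. The last value of $t$ is therefore $O(h+b)$. The earlier runs multiply the time bound by at most $O(\log t)$.

For a posterior, run this procedure with $b+3$ in place of $b$, and estimate $\Pr(\mathbf x,\mathbf e)$ with the same final $t$. Both estimates have error at most $\alpha\Pr(\mathbf e)$, where $\alpha=2^{-b-3}$. Their ratio is within $2\alpha/(1-\alpha)\le2^{-b-1}$ of $\Pr(\mathbf x\mid\mathbf e)$. Carry out the division with error at most $2^{-b-1}$.

(b) Distinct fractions with denominators at most $2^k$ differ by at least $2^{-2k}$. So exactly one of them lies within $2^{-2k-2}$ of the estimate. By Legendre's criterion, it is a convergent of the continued fraction of the estimate, and Euclid's algorithm finds it in time polynomial in the length of the estimate. □

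### Proof of Theorem 7

Enter the evidence as in Section 2, without rounding, and put $m=\lceil w\sqrt{\log_2w}\,\rceil$. A subproblem is a set $Q$ of CPTs in which every variable shared with a CPT outside $Q$ has been instantiated. Its value is the sum of the product of its CPTs over its uninstantiated variables. Initially $Q$ contains all the CPTs.

If $|Q|\le m$, apply the result quoted in Section 6.3. We have $B\le f\log_2d$ and $L\le mf\log_2d$, and the exponent in that result is increasing in both. The cost is $2^{O(m/\sqrt{\log m})}=2^{O(w)}$ operations and $w^{O(1)}$ stored numbers.

Otherwise, walk down from the root of the dtree, moving to a child as long as some child has more than half of $Q$ in its subtree. Since $|Q|\ge2$, the walk stops at an internal node $U$. Divide $Q$ into the CPTs below $U^l$, those below $U^r$, and the rest. Each part has at most $|Q|/2$ members.

A variable shared by two of the parts belongs to $\mathsf{cluster}(U)$. Enumerate the at most $N$ instantiations of the shared variables that are not yet instantiated. For each one, solve the three subproblems and multiply their values. The sum of these products is the value of $Q$.

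The recursion has depth at most $\ell+1$, so it makes $O((3N)^{\ell+1})$ calls, and $3^\ell\le n^2$. This gives the time bound. The sets $Q$ along a branch shrink geometrically, so they and the current instantiation take $O(n)$ space. □
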